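# A HEAVY-TAILED EMBEDDING THEOREM

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We study random operators with independent symmetric rows and values in a normed space of cotype $q$, when the marginals of the rows have bounded moments of some order $p>q$. For isotropic rows we prove an embedding theorem for subsets of the sphere that lie in a 2-convex body, provided the rows are not too long in the norm polar to that body. For the whole sphere we determine the expected operator norm up to constants, and show that $p=q$ is not enough. For i.i.d. symmetric entries, the Gaussian bound on this norm holds in all spaces of cotype $q$ exactly when the entries have a weak moment of order $q+2$.

## 1. Introduction

This note starts from a theorem of Mendelson and Tomczak-Jaegermann on random embeddings into spaces of finite cotype. We write $|\cdot|$ for the Euclidean norm, $(e_i)$ for the standard basis, and $(g_i)$, $(\varepsilon_i)$ for independent standard Gaussian variables and random signs. Throughout, $E=(\mathbb R^k,\|\ \|_E)$ is a normed space with $\|x\|_E\le |x|$ which has cotype $q\in[2,\infty)$ with constant $\beta$. This means that $(\sum\|x_i\|_E^q)^{1/q}\le\beta\,\mathbb E\|\sum\varepsilon_ix_i\|_E$ for all finite sequences in $E$. Put
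$$\ell=\mathbb E\Big\|\sum_{i=1}^kg_ie_i\Big\|_E,\qquad \ell_*(T)=\mathbb E\sup_{t\in T}\Big|\sum_i g_it_i\Big|.$$
Given independent copies $X_1,\dots,X_k$ of a symmetric random vector $X$ in $\mathbb R^n$, let $\Gamma t=\sum_{i=1}^k\langle X_i,t\rangle e_i$.

**THEOREM 1.1** ([MT]): *Let $X$ be isotropic and $L$-subgaussian, and let $T\subset S^{n-1}$ satisfy $\ell_*(T)\le c\,\ell/\sqrt{\log k}$. Then, with probability close to 1, $c\ell\le\|\Gamma t\|_E\le C\ell$ for all $t\in T$. The constants depend only on $L,q,\beta$.*

Cotype enters the proof through the Maurey–Pisier comparison of random averages [MP]. That comparison needs far less than subgaussian tails: any moment of order $p>q$ will do. *Does cotype therefore make the subgaussian hypothesis unnecessary, and how many moments does an embedding need?* Accordingly, we consider the assumption
$$X\text{ is symmetric and isotropic, and }\ \|\langle X,t\rangle\|_{L_p}\le L|t|\ \text{ for all }t,\text{ where }p>q. \tag{1.1}$$

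The answers we know of concern particular targets. For $E=\ell_2^k$, Tikhomirov [Ti] showed that any $p>2$ suffices, up to a term involving $\max|X_i|$. For $E=\ell_q^k$, $q>2$, and $|X|\le L\sqrt n$, Guédon and Rudelson [GR] use $q$ moments and lose a logarithm, which Vershynin [V] removes under $4q$ moments. Recent work [ALSS] treats $\ell_r$ targets under weak moment assumptions on independent coordinates. For general norms there are Chevet type inequalities for unconditional log-concave and Weibull matrices [ALLPT, LS], and embeddings given by a product of two random matrices [BM].

Under (1.1), a bound on $\ell_*(T)$ alone cannot suffice. Take $E=\ell_2^k$, $T=\{e_1,\dots,e_n\}$, $\log n\approx\sqrt k$, and i.i.d. entries with power tails. The largest entry is then exponential in $\sqrt k$. We shall measure $T$ by a smooth norm instead. A space $F=(\mathbb R^n,\|\ \|_F)$ is **2-smooth** with constant $D\ge1$ if
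$$\tfrac12\big(\|x+w\|_F^2+\|x-w\|_F^2\big)\le\|x\|_F^2+D^2\|w\|_F^2 ,$$
and its dual ball $B_{F^*}$ is then called 2-convex. Euclidean space has $D=1$. For $r\ge2$, subspaces of $L_r$ and of the Schatten class $S_r$ have $D=\sqrt{r-1}$ [BCL]. Given such an $F$, set
$$N(x)=D\|x\|_F,\qquad \rho=\|N(X)\|_{L_p},\qquad \Delta=\sup_{y\in B_{E^*}}\Big(\sum_{i=1}^ky_i^2N(X_i)^2\Big)^{1/2}.$$
Thus $\Delta$ is the norm of the diagonal operator $\operatorname{diag}(N(X_i)):\ell_2^k\to E$, and $\Delta\le\max_iN(X_i)$. Here is the main result.

**THEOREM 1.2:** *Assume (1.1) and put $\gamma=2(p+q)/(p-q)$. There are $c,C>0$, depending only on $p,q,\beta,L$, with the following property. Let $F$ be 2-smooth, $T\subset S^{n-1}\cap B_{F^*}$ and $0<\varepsilon<1$. If $\rho\le c\,\varepsilon^\gamma\ell$, then with probability at least $1-C/(\varepsilon^\gamma\ell)$, every $t\in T$ satisfies*
$$\big|\,\|\Gamma t\|_E-\mathbb E\|\Gamma t\|_E\big|\le\varepsilon\ell+C\Delta,\qquad c\ell\le\mathbb E\|\Gamma t\|_E\le C\ell .$$

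In particular, if $N(X)$ is almost surely at most a small multiple of $\ell$, then the conclusion of Theorem 1.1 holds with probability $1-C/\ell$. For the sphere with $|X|\le L\sqrt n$, and for sparse vectors with bounded rows, this is the Gaussian condition $\ell_*(T)\le c\ell$. For other sets $\rho$ may be much larger than $\ell_*(T)$, so Theorem 1.2 does not contain Theorem 1.1. We do not claim that $\gamma$ is optimal.

The proof also gives a dimension-free Chevet type inequality, which needs no isotropy.

**THEOREM 1.3:** *Let $F$ be 2-smooth, $X$ symmetric, $p>q$ and $\sigma=\sup_{t\in B_{F^*}}\|\langle X,t\rangle\|_{L_p}$. Then*
$$\mathbb E\sup_{t\in B_{F^*}}\|\Gamma t\|_E\le C(p,q,\beta)\,(\sigma\ell+\rho+\mathbb E\Delta).$$

For $E=\ell_2^k$ this is close to Talagrand's extension [Ta1] of Bourgain's $\Lambda(p)$ theorem [B], and we recover Bourgain's theorem at the end of the note. When $F$ is Euclidean and (1.1) holds, the estimate can be reversed, in the spirit of Seginer's theorem [Se].

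**THEOREM 1.4:** *Assume (1.1) and let $F=\ell_2^n$, so that $\Delta=\|\operatorname{diag}(|X_i|):\ell_2^k\to E\|$. With constants depending only on $p,q,\beta,L$:*

(a) *For all $n$ and $k$, $\ c(\ell+\mathbb E\Delta)\le\mathbb E\|\Gamma:\ell_2^n\to E\|\le C(\ell+\mathbb E\Delta)$.*

(b) *If $n\le c\ell^2$, then with probability at least $1-C/\ell$, every $t\in S^{n-1}$ satisfies $c\ell\le\|\Gamma t\|_E\le C(\ell+\Delta)$.*

*For every $q\ge2$, both upper bounds fail when $p=q$, even if $E=\ell_q^k$ and $|X|=\sqrt n$.*

**COROLLARY 1.5:** *Let the entries of $\Gamma$ be independent copies of a symmetric variable $\xi$ of variance 1. If $\mathbb P(|\xi|>u)\le Au^{-(q+2)}$ for all $u>0$, then*
$$\mathbb E\|\Gamma:\ell_2^n\to E\|\le C(q,\beta,A)\,(\sqrt n+\ell).$$
*Conversely, if such a bound holds for $E=\ell_q^k$ and all $n,k$, then $\xi$ satisfies this tail estimate for some $A$.*

For $q=2$ this is the familiar weak fourth moment condition for the largest singular value (cf. [Si]).

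Below, $[k]=\{1,\dots,k\}$, and *selectors* of mean $\delta$ are independent $\{0,1\}$-valued variables $\delta_i$ with that mean, independent of the signs. The constants $c,C$ may change from line to line. They depend only on $p,q,\beta$, and also on $L$ when (1.1) is assumed.

## 2. Preliminaries - Cotype, selectors and smoothness

We first recall the Maurey–Pisier comparison [MP], with its short proof.

**LEMMA 2.1:** *Let $\ell_0=\mathbb E\|\sum\varepsilon_ie_i\|_E$ and let $\xi_i$ be independent copies of a symmetric variable $\xi$. Then*
$$\ell_0\,\mathbb E|\xi|\le\mathbb E\Big\|\sum_{i=1}^k\xi_ie_i\Big\|_E\le2\beta\ell_0\int_0^\infty\mathbb P(|\xi|>u)^{1/q}\,du .$$

*Proof.* Write $\xi_i=\varepsilon_i|\xi_i|$. The left inequality is Jensen's. Let $0<\delta\le1$ and $M=\lfloor1/\delta\rfloor$, and assign the indices independently and uniformly to classes $I_1,\dots,I_M$. Cotype, applied to the vectors $\sum_{i\in I_j}\varepsilon_ie_i$, and Hölder's inequality give
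$$M\,\mathbb E\Big\|\sum_{i\in I_1}\varepsilon_ie_i\Big\|_E\le M^{1-1/q}\beta\ell_0 .$$
Since $\delta\le1/M\le2\delta$, selectors of mean $\delta$ satisfy $\mathbb E\|\sum\delta_i\varepsilon_ie_i\|_E\le2\beta\delta^{1/q}\ell_0$. Now use $|\xi_i|=\int_0^\infty1_{\{|\xi_i|>u\}}du$. ∎

It follows that $c\ell\le\ell_0\le C\ell$, and that
$$\mathbb E\Big\|\sum\delta_i\varepsilon_ie_i\Big\|_E\le C\delta^{1/q}\ell,\qquad c\ell\,\|\langle X,t\rangle\|_{L_1}\le\mathbb E\|\Gamma t\|_E\le C\ell\,\|\langle X,t\rangle\|_{L_p}. \tag{2.1}$$
Under (1.1), Hölder's inequality gives $\|\langle X,t\rangle\|_{L_1}\ge c|t|$.

We use five standard facts, whose constants are absolute.

**(F1)** If the $\psi_i$ are 1-Lipschitz and vanish at 0, then $\mathbb E\sup_{x\in U}|\sum\varepsilon_i\psi_i(x_i)|\le2\,\mathbb E\sup_{x\in U}|\sum\varepsilon_ix_i|$ [LT, Theorem 4.12].

**(F2)** If $f$ is a convex 1-Lipschitz function of independent variables bounded by $\lambda$, then $\mathbb P(|f-\mathbb Ef|\ge u)\le2\exp(-cu^2/\lambda^2)$ [L, Chapter 4].

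**(F3)** Let $Z=\sup_t\sum_if_{i,t}(X_i)$ be a countable supremum, where the summands are centered and bounded by $b$, and $\sum_i\mathbb Ef_{i,t}(X_i)^2\le v^2$ for each $t$. Then $Z\le2\mathbb EZ+C(v\sqrt u+bu)$ with probability at least $1-e^{-u}$. This is Talagrand's inequality; see [KR].

**(F4)** If the $Y_i$ are independent symmetric random vectors and $\mathbb P(\|\sum Y_i\|>u)\le1/24$, then $\mathbb E\|\sum Y_i\|\le6u+6\,\mathbb E\max\|Y_i\|$ [LT, Proposition 6.8].

**(F5)** A finite set $K\subset\mathbb R^k$ has subsets $K_s$, $s\ge0$, with $|K_s|\le2^{2^s}$ and $K_s=K$ for large $s$, such that $\sum_s2^{s/2}\operatorname{dist}(y,K_s)\le C\ell_*(K)$ for all $y\in K$. This is the majorizing measure theorem [Ta2].

We also need the solution by Park and Pham of Talagrand's conjecture on selector processes.

**THEOREM 2.2** ([PP, Theorem 1.2]): *There is an absolute constant $C_0$ with the following property. Let $W\subset[0,\infty)^k$ be finite and $0<\delta<1$. Put $\Phi(I)=\max_{w\in W}\sum_{i\in I}w_i$ and $M=\mathbb E\max_{w\in W}\sum\delta_iw_i$, for selectors of mean $\delta$. Then there is a family $\mathcal G$ of subsets of $[k]$ with $\sum_{G\in\mathcal G}\delta^{|G|}\le1/2$, such that every $I$ with $\Phi(I)>C_0M$ contains a member of $\mathcal G$.*

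The members of $\mathcal G$ are nonempty. Removing them one at a time, we see that every $I\subset[k]$ contains a disjoint, possibly empty, union $J$ of members of $\mathcal G$ with $\Phi(I\setminus J)\le C_0M$.

Finally, let $F$ be 2-smooth and let $V\subset B_{F^*}$ be compact, convex and symmetric. Set
$$\Psi(x)=\max_{t\in V}\big(\langle x,t\rangle-\tfrac12\|t\|_{F^*}^2\big).$$
Then $\Psi(0)=0$, and $\Psi(x)\ge\langle x,t\rangle-1/2$ for $t\in V$. The next lemma is standard.

**LEMMA 2.3:** *The maximum is attained at a unique point $\tau(x)\in V$, which depends continuously on $x$, and*
$$\Psi(x+w)\le\Psi(x)+\langle w,\tau(x)\rangle+N(w)^2. \tag{2.2}$$
*Moreover, for any $x_i\in F$,*
$$\mathbb E\sup_{t\in V}\Big|\sum\varepsilon_i\langle x_i,t\rangle\Big|\le\Big(2\sum N(x_i)^2\Big)^{1/2}. \tag{2.3}$$

*Proof.* By duality [BCL, Lemma 5], the function $f(t)=\langle x,t\rangle-\frac12\|t\|_{F^*}^2$ satisfies
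$$f\Big(\frac{t+t'}2\Big)\ge\frac{f(t)+f(t')}2+\frac{\|t-t'\|_{F^*}^2}{8D^2}.$$
This gives uniqueness, and hence continuity by compactness. It also gives $f(t)\le\Psi(x)-\|t-\tau(x)\|_{F^*}^2/(4D^2)$ on $V$. Adding $\langle w,t-\tau(x)\rangle\le N(w)^2+\|t-\tau(x)\|_{F^*}^2/(4D^2)$ yields (2.2). By iteration, $\mathbb E\Psi(\lambda\sum\varepsilon_ix_i)\le\lambda^2\sum N(x_i)^2$. So the left side of (2.3) is at most $\lambda\sum N(x_i)^2+1/(2\lambda)$ for every $\lambda>0$. ∎

## 3. The main result

The upper bounds all come from one estimate for the large coordinates of $\Gamma t$. Put
$$r=\frac{p+q}2,\qquad \eta=\frac{p-q}{2q},\qquad\text{so that}\quad r=q(1+\eta)<p.$$
Let $F$ and $V$ be as in Lemma 2.3. Assume that $X$ is symmetric and that $\|\langle X,t\rangle\|_{L_p}\le1$ for all $t\in V$. Fix $R\ge\max(\rho,2)$.

For $t\in V$ write $z_i=\langle X_i,t\rangle$. Let $j_i$ and $\nu_i$ be the least nonnegative integers with
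$$|z_i|\le2^{j_i},\qquad N(X_i)\le2^{\nu_i}R,$$
and call $h_i=\max(j_i,\nu_i)$ the *height* of $i$. Note that $\nu_i$ does not depend on $t$, and that $\mathbb P(h_i>m)\le2\cdot2^{-pm}$. For integers $h\ge0$ define
$$\varphi_h(x)=\operatorname{sgn}(x)\,\big(\min(|x|,\,2^{h+1}-|x|)\big)_+,\qquad z^h_i=\varphi_h(z_i)1_{\{\nu_i\le h\}},$$
and put $z^{-1}=0$. The function $\varphi_h$ is odd, 1-Lipschitz and bounded by $2^h$. As $h$ grows, $z_i^h$ moves monotonically from $0$ to $z_i$, and
$$z_i^h=0\ \text{ if }h\le h_i-2,\qquad z_i^h=z_i\ \text{ if }h\ge h_i. \tag{3.1}$$

**THEOREM 3.1:** *In this setting, for each integer $m\ge-1$, with probability at least $1-2/R$,*
$$\sup_{t\in V}\|\Gamma t-z^m(t)\|_E\le C\big(R+\Delta+2^{-\eta m/2}\ell\big).$$

The proof has three ingredients. The first splits each functional on $E$ into a flat part, which is handled by chaining, and a peaked part, which can be estimated without cancellation. Such splittings are modelled on the decomposition theorems of Bednorz and Martynek [BeM] and Talagrand [Ta2]. Here cotype allows a direct construction, using an argument of Giné and Zinn [GZ].

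Choose a finite set $K\subset B_{E^*}\subset B_2^k$ with $\|x\|_E\le2\max_{y\in K}\langle x,y\rangle$ for all $x$. Let $S=\max(R,\ell)$, and let $s_0$ be the integer with $S^2\le2^{s_0}<2S^2$. Let $\pi_sy$ be a point nearest to $y$ in the set $K_s$ of (F5). Put $v_{s_0}=\pi_{s_0}y$, and $v_s=\pi_sy-\pi_{s-1}y$ for $s>s_0$. Then $v_s$ ranges over a set $U_s$ of at most $4^{2^s}$ vectors, and
$$y=\sum_{s\ge s_0}v_s,\qquad \sum_{s\ge s_0}2^{s/2}|v_s|\le CS,\qquad\sum_{s\ge s_0}|v_s|\le C. \tag{3.2}$$
For $h\ge0$, let $v_s^h$ be obtained from $v_s$ by keeping only the coordinates with
$$|v_{s,i}|\le2^{-(1+\eta)h}\,2^{-s/2}|v_s|, \tag{3.3}$$
and set $y^h=\sum_sv_s^h$.

**LEMMA 3.2:** *For $h\ge0$ and $y\in K$ we have $\|y-y^h\|_1\le C2^{(1+\eta)h}S$. For selectors of mean $\delta\le2^{-rh}$,*
$$\mathbb E\max_{y\in K}\sum_i\delta_i|y_i-y_i^h|\le C2^{-(1+\eta)h}S .$$

*Proof.* The discarded coordinates of $v_s$ have $\ell_1$ norm at most $2^{(1+\eta)h}2^{s/2}|v_s|$, so the first claim follows from (3.2).

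Put $\lambda=2^{-(1+\eta)h}$. Since $q\ge 2$, we have $\sqrt\delta\le\delta^{1/q}\le\lambda$. By Bernstein's inequality, for fixed $v_s\in U_s$ and $u\ge1$,
$$\Big|\sum_i\varepsilon_i\delta_iv^h_{s,i}\Big|\le Cu\lambda2^{s/2}|v_s|$$
outside an event of probability $2\exp(-4u2^s)$. A union bound, (3.2) and integration in $u$ give $\mathbb E\max_y|\sum\varepsilon_i\delta_iy_i^h|\le C\lambda S$. By (2.1), the same bound holds with $y$ in place of $y^h$. Symmetrization and (F1) now give
$$\mathbb E\max_y\sum_i\delta_i|y_i-y_i^h|\le\delta\max_y\|y-y^h\|_1+4\,\mathbb E\max_y\Big|\sum_i\varepsilon_i\delta_i(y_i-y_i^h)\Big|\le C(\delta/\lambda+\lambda)S,$$
and $\delta/\lambda\le\lambda$. ∎

With the convention $y^{-1}=y^0$, set
$$d_i^h(y)=|y_i-y_i^h|+|y_i-y_i^{h-1}|,\qquad\Phi_h(I)=\max_{y\in K}\sum_{i\in I}d_i^h(y).$$
By Lemma 3.2 and Theorem 2.2, for each $h\ge1$ there is a nonrandom family $\mathcal G_h$ with $\sum_{G\in\mathcal G_h}2^{-rh|G|}\le1/2$, such that every $I\subset[k]$ contains a disjoint union $J$ of members of $\mathcal G_h$ with
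$$\Phi_h(I\setminus J)\le C2^{-(1+\eta)h}S. \tag{3.4}$$

To control the exceptional sets $J$, we replace $t$ by a vector that depends on only a few rows. Reductions of this kind appear in [V] and [Ti], and in sample compression [LW]. Our second ingredient is a version that treats all heights at once. It runs the perceptron algorithm for a smooth norm (cf. [GLS]) in a suitable order.

**LEMMA 3.3:** *Let $t\in V$ and $\kappa,H_0>0$. Let $J$ be a finite set divided into blocks. For $i\in J$, let $x_i\in F$, and let $a_i,b_i,h_i$ be positive numbers which are constant on blocks, with $N(x_i)\le b_i$. Put $w_i=a_i^2/(b_i^2h_i)$, and assume that*
$$\sum_{i\in J}a_i^2/b_i^2>8/\kappa+H_0\max_iw_i .$$
*Then there are a union of blocks $J'$ with $H:=\sum_{i\in J'}h_i>H_0$, and integers $(c_i)_{i\in J'}$ with $\sum|c_i|h_i\le\kappa H$, such that*
$$t'=\tau\Big(\sum_{i\in J'}\frac{c_ia_i}{4b_i^2}\,x_i\Big)\quad\text{satisfies}\quad|\langle x_i,t-t'\rangle|<a_i/2\ \text{ for all }i\in J'.$$

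*Proof.* Order the blocks so that $w_i$ is nonincreasing, and let $J_\mu$ be the union of the first $\mu$ blocks. Start from $x=0$ and perform stages $\mu=1,2,\dots$ in turn. At stage $\mu$, as long as some $i\in J_\mu$ has $|\langle x_i,t-\tau(x)\rangle|\ge a_i/2$, add $\pm a_ix_i/(4b_i^2)$ to $x$, with the sign of that inner product.

By (2.2), such a step decreases $\Psi(x)-\langle x,t\rangle$ by at least
$$\frac{a_i^2}{8b_i^2}-\frac{a_i^2}{16b_i^2}=\frac{a_i^2}{16b_i^2}.$$
This quantity starts at $0$ and never drops below $-1/2$. Hence every stage ends. If the index $i$ is used $m_i$ times in the whole procedure, then $\sum_im_ia_i^2/b_i^2\le8$.

At the end of stage $\mu$, the vector $t'=\tau(x)$ has the required form and approximation property for $J'=J_\mu$, with $|c_i|\le m_i$. Suppose that the lemma fails. Then for each $\mu$, either $\sum_{J_\mu}h_i\le H_0$ or $\sum_{J_\mu}m_ih_i>\kappa\sum_{J_\mu}h_i$. In both cases $\sum_{J_\mu}(\kappa-m_i)h_i\le\kappa H_0$. Summation by parts gives
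$$\kappa\sum_{i\in J}a_i^2/b_i^2-8\le\sum_{i\in J}(\kappa-m_i)h_iw_i\le\kappa H_0\max_iw_i,$$
contrary to the assumption. ∎

The third ingredient is a union bound. For a pair $\alpha=(j,\nu)$ of nonnegative integers put $h(\alpha)=\max(j,\nu)$ and
$$I_\alpha(t)=\{i:\ j_i=j,\ \nu_i=\nu\}.$$
There are $2h+1$ pairs with $h(\alpha)=h$. A *configuration* is a family $(J_\alpha)_{h(\alpha)\ge h_0}$ of pairwise disjoint subsets of $[k]$, in which each $J_\alpha$ is a disjoint union of members of $\mathcal G_{h(\alpha)}$. Here $h_0=h_0(p,q)\ge1$ is chosen below. For $i\in J_{(j,\nu)}$ put $a_i=2^{j-1}$ and $b_i=2^\nu R$, and let $J=\bigcup J_\alpha$.

**LEMMA 3.4:** *For a suitable $h_0$, the following holds with probability at least $1-1/R$. Whenever $t\in V$ and a configuration satisfies $J_\alpha\subset I_\alpha(t)$ for all $\alpha$, we have $\sum_{i\in J}a_i^2/b_i^2\le C$.*

*Proof.* Let $\theta=(p-r)/3$, $\kappa=\theta/(2p+2)$ and $H_0=\theta^{-1}\log_2(2R)$. Choose $h_0\ge(4p+4)/\theta$ so large that $\sum_{h\ge h_0}(2h+1)2^{-\theta h}\le1$. The *weight* of a configuration is $H=\sum_\alpha h(\alpha)|J_\alpha|$. Summing over all configurations, and using $|G|\ge1$,
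$$\sum2^{-(r+\theta)H}\le\prod_\alpha\prod_{G\in\mathcal G_{h(\alpha)}}\big(1+2^{-(r+\theta)h(\alpha)|G|}\big)\le\exp\Big(\frac12\sum_\alpha2^{-\theta h(\alpha)}\Big)\le2. \tag{3.5}$$

Fix a configuration of weight $H$, and write $h_i=h(\alpha)$ for $i\in J_\alpha$. Fix integers $(c_i)_{i\in J}$ with $\sum|c_i|h_i\le\kappa H$, and let $t'=\tau(\sum c_ia_iX_i/(4b_i^2))$. Consider the event that, for every $(j,\nu)$ and every $i\in J_{(j,\nu)}$ with $c_i=0$,
$$|\langle X_i,t'\rangle|>2^{j-2}\ \text{ if }j\ge1,\qquad\text{and}\qquad N(X_i)>2^{\nu-1}R\ \text{ if }\nu\ge1. \tag{3.6}$$
Condition on the rows with $c_i\ne0$, which determine $t'\in V$. The requirements (3.6) are then independent, and by Markov's inequality the $i$-th has probability at most $4^p2^{-ph_i}$. The indices with $c_i=0$ carry weight at least $(1-\kappa)H$. So the event has probability at most $4^{p|J|}2^{-p(1-\kappa)H}$.

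The number of choices of $(c_i)$ is at most
$$2^{\kappa H}\prod_{i\in J}\sum_{c\in\mathbb Z}2^{-|c|h_i}\le2^{\kappa H}3^{|J|}.$$
Since $|J|\le H/h_0$, the union of the events over these choices has probability at most $2^{-(p-\theta)H}=2^{-(r+2\theta)H}$. By (3.5), with probability at least $1-2\cdot2^{-\theta H_0}=1-1/R$, none of these events occurs for any configuration of weight greater than $H_0$.

Assume that none occurs, and let $J_\alpha\subset I_\alpha(t)$ for all $\alpha$. For $i\in J$ we have $a_i\le b_i$, because $|z_i|\le N(X_i)$. Hence
$$w_i=\frac{a_i^2}{b_i^2h_i}\le\frac{\min(1,4^{h_i}/R^2)}{h_i}\le\frac2{\log_2R},$$
as one sees by separating the cases $4^{h_i}\le R$ and $4^{h_i}>R$. Thus $H_0\max w_i\le4/\theta$.

If $\sum_Ja_i^2/b_i^2>8/\kappa+4/\theta$, apply Lemma 3.3 with $x_i=X_i$ and the nonempty $J_\alpha$ as blocks. The blocks that make up $J'$ form a configuration of weight greater than $H_0$. It satisfies (3.6), since $|z_i|>a_i$ when $j_i\ge1$. This is a contradiction. ∎

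*Proof of Theorem 3.1.* For $y\in K$ and $t\in V$, write $\langle y,\Gamma t-z^m\rangle=\Sigma_1+\Sigma_2$, where
$$\Sigma_1=\sum_{h>m}\langle y^h,z^h-z^{h-1}\rangle,\qquad\Sigma_2=\sum_{h>m}\langle y-y^h,z^h-z^{h-1}\rangle .$$

*The flat part.* Fix $s\ge s_0$ and $v=v_s\in U_s$. Let $n_i$ be the largest $h>m$ for which (3.3) holds, with $n_i=m$ if there is none or if the $i$-th coordinate $v(i)$ of $v$ vanishes. The contribution of $v$ to $\Sigma_1$ telescopes to
$$Z_v(t)=\sum_iv(i)\,(z_i^{n_i}-z_i^m).$$
The summands are independent, symmetric, and odd and continuous in $t$. By (3.3) they are bounded by $2^{-\eta m}2^{-s/2}|v|$. Also $|z_i^{n_i}-z_i^m|\le|z_i|1_{\{h_i>m\}}$. Hölder's inequality and $p-2\ge2\eta$ therefore bound the sum of their variances by $C4^{-\eta m}|v|^2$.

Given $\nu_i$, the $i$-th summand is an odd 2-Lipschitz function of $v(i)z_i$. By symmetry, (F1) and (2.3),
$$\mathbb E\sup_{t\in V}Z_v(t)\le C\,\mathbb E\Big(\sum_iv(i)^2N(X_i)^2\Big)^{1/2}\le CR|v| .$$
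Apply (F3) with $u=4\cdot2^s$, and note that $\sum_{s\ge s_0}4^{2^s}e^{-4\cdot2^s}\le e^{-R^2}$. With probability at least $1-e^{-R^2}$, for all $s\ge s_0$ and $v\in U_s$,
$$\sup_{t\in V}Z_v(t)\le C\big(R+2^{-\eta m}2^{s/2}\big)|v| .$$
By (3.2), it follows that $\Sigma_1\le C(R+2^{-\eta m}S)$ for all $y$ and $t$.

*A weighted estimate.* Put $b_i=2^{\nu_i}R$ for every $i\in[k]$. Then $b_i\le\max(R,2N(X_i))$ and $\mathbb Eb_i^2\le5R^2$. A sum of independent variables with values in $[0,b]$ exceeds twice its mean plus $bu$ with probability at most $e^{-u}$. Take $u=4\cdot2^s$ and use the same union bound. With probability at least $1-e^{-R^2}$, for all $s\ge s_0$ and $v\in U_s$,
$$\sum_i\min\big(b_i|v(i)|,\ 2R\,2^{-s/2}|v|\big)^2\le26R^2|v|^2. \tag{3.7}$$

*The peaked part.* Assume (3.7) and the conclusion of Lemma 3.4. By (3.1), $z_i^h-z_i^{h-1}$ vanishes unless $h\in\{h_i-1,h_i\}$. Therefore
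$$\Sigma_2\le\sum_{i:\,h_i>m}|z_i|\,d_i^{h_i}(y).$$
By the $\ell_1$ bound of Lemma 3.2, the indices with $m<h_i<h_0$ contribute at most $CS$. They exist only when $m<h_0$, so their contribution is at most $C2^{-\eta m/2}S$.

For each $\alpha$ with $h(\alpha)\ge\max(h_0,m+1)$, choose $J_\alpha\subset I_\alpha(t)$ as in (3.4). The indices in the sets $I_\alpha(t)\setminus J_\alpha$ contribute at most
$$C\sum_{h>m}(2h+1)\,2^h\,2^{-(1+\eta)h}S\le C2^{-\eta m/2}S .$$

It remains to treat $J=\bigcup J_\alpha$. There $|z_i|\le2a_i$, so the Cauchy–Schwarz inequality and Lemma 3.4 give
$$\sum_{i\in J}|z_i|\,d_i^{h_i}(y)\le C\Big(\sum_{i\in J}b_i^2\,d_i^{h_i}(y)^2\Big)^{1/2}.$$
If (3.3) holds for some $h\ge h_i-1\ge0$, then $b_i|v_{s,i}|\le2R\,2^{-s/2}|v_s|$, because $h\ge\nu_i-1$. Hence
$$b_i\,d_i^{h_i}(y)\le2b_i|y_i|+2\sum_s\min\big(b_i|v_{s,i}|,\ 2R\,2^{-s/2}|v_s|\big).$$
By (3.7) and (3.2), the right side has $\ell_2$ norm at most $2(R+2\Delta)+CR$.

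Collecting the terms and using $S\le R+\ell$ proves the estimate. The exceptional probability is at most $1/R+2e^{-R^2}\le2/R$. ∎

*Proof of Theorem 1.3.* By homogeneity we may assume that $\sigma=1$, and then $\rho\ge1$. Apply Theorem 3.1 with $V=B_{F^*}$, $m=-1$ and $R=100\rho$, and apply Markov's inequality to $\Delta$. With probability at least $1-1/25$,
$$\|\Gamma:F^*\to E\|\le C(\rho+\ell+\mathbb E\Delta).$$
The operator $\Gamma$ is a sum of independent symmetric operators of norm $\|X_i\|_F\|e_i\|_E\le\Delta$. Now use (F4). ∎

*Proof of Theorem 1.2.* The bounds on $\mathbb E\|\Gamma t\|_E$ follow from (2.1). We may assume that $T$ is nonempty, so that $\rho\ge1$. Let $V=B_{F^*}\cap B_2^n$. By (2.3), every sum $M^{-1/2}\sum_{i\le M}X_i$ of independent copies of $X$ has expected supremum over $V$ at most $\sqrt2\rho$. The central limit theorem and isotropy give $\ell_*(T)\le\sqrt2\rho$.

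Let $\omega=c_1\varepsilon$, with $c_1$ small, and put $R=\omega^\gamma\ell$. If the constant $c$ of the theorem is small enough, then $R\ge2\rho\ge2$. By Sudakov's inequality, $T$ has a Euclidean $\omega$-net $\Lambda\subset T$ with $\log|\Lambda|\le CR^2/\omega^2$. Choose $m\ge0$ with $\omega^{-2/\eta}\le2^m<2\omega^{-2/\eta}$. Since $\gamma=2+2/\eta$, we have
$$2^{-\eta m/2}\le\omega,\qquad2^mR/\omega\le2\omega\ell .$$

Replace $X$ by $X/L$, which changes only the constants, so that $\|\langle X,t\rangle\|_{L_p}\le|t|$. With probability at least $1-5/R$, the following three estimates hold.

1. For all $t\in V$, $\|\Gamma t-z^m(t)\|_E\le C(\Delta+\omega\ell)$. This is Theorem 3.1.
2. For all $t\in V$ with $|t|\le\omega$, $\|\Gamma t\|_E\le C(\Delta+\omega\ell)$. This is Theorem 3.1 with $m=-1$, applied to $X/\omega$, $V\cap\omega B_2^n$ and $R/\omega$.
3. For all $t\in\Lambda$, $\big|\|z^m(t)\|_E-\mathbb E\|z^m(t)\|_E\big|\le C2^mR/\omega\le C\omega\ell$. This follows from (F2) and a union bound.

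The coordinates of $\Gamma t-z^m(t)$ are i.i.d. and symmetric, and they exceed $u$ in absolute value with probability at most $\min(2\cdot2^{-pm},u^{-p})$. Lemma 2.1 gives
$$\mathbb E\|\Gamma t-z^m(t)\|_E\le C2^{m(1-p/q)}\ell\le C\omega\ell.$$
With estimates 1 and 3, this shows that $\big|\|\Gamma t\|_E-\mathbb E\|\Gamma t\|_E\big|\le C(\Delta+\omega\ell)$ on $\Lambda$.

For $t\in T$, take $t_0\in\Lambda$ with $|t-t_0|\le\omega$. Estimate 2 applies to $(t-t_0)/2$, and (2.1) gives $\mathbb E\|\Gamma(t-t_0)\|_E\le C\omega\ell$. So the bound extends to $T$. It remains to choose $c_1$ with $Cc_1\le1$. ∎

*Proof of Theorem 1.4.* Minkowski's inequality gives $\rho\le L\sqrt n$, and Hölder's inequality then gives $\mathbb E|X|\ge c\sqrt n$.

(a) All terms are homogeneous in $\|\ \|_E$, so we may assume that $B_{E^*}$ contains a unit vector $y$. By concavity, $\mathbb E\Delta\ge\sum y_i^2\,\mathbb E|X_i|\ge c\sqrt n$. The upper bound now follows from Theorem 1.3. Conversely, $\mathbb E\|\Gamma\|\ge c\ell$ by (2.1). By symmetry and the Khintchine–Kahane inequality,
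$$\mathbb E\|\Gamma\|=\mathbb E\sup_{y\in B_{E^*}}\Big|\sum\varepsilon_iy_iX_i\Big|\ge\mathbb E\Delta/\sqrt2 .$$

(b) The upper bound is Theorem 3.1, applied to $X/L$ with $V=B_2^n$, $m=-1$ and $R=\ell$.

For the lower bound, the Paley–Zygmund and Chebyshev inequalities give $A,\delta>0$, depending only on $p$ and $L$, such that for all unit $t$,
$$\mathbb P\big(1/2\le|\langle X,t\rangle|\le A,\ \ |X|\le A\sqrt n\big)\ge\delta .$$
Let $I_0=\{i:|X_i|\le A\sqrt n\}$. Write $\Gamma=\Gamma_0+\Gamma_1$, where $\Gamma_0$ keeps the rows in $I_0$. Theorem 3.1, applied to the truncated vector, gives a constant $M\ge1$ such that $\|\Gamma_0\|\le M\ell$ with probability at least $1-2/\ell$.

Let $\phi(I)=\mathbb E\|\sum_{i\in I}\varepsilon_ie_i\|_E$. Suppose that $I'$ keeps each point of $I$ independently, with a common probability which is at least $\delta$. By Jensen's inequality and (F2), $\phi(I')\ge\delta\phi(I)/2$ with probability at least $1-2\exp(-c\phi(I)^2)$. In particular, $\phi(I_0)\ge c\ell$ with probability at least $1-2e^{-c\ell^2}$. Condition on $\Gamma_1$, which determines $I_0$, and assume that this bound holds.

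Fix a unit vector $t$, and let $I=\{i\in I_0:1/2\le|\langle X_i,t\rangle|\le A\}$. The same observation gives $\phi(I)\ge c\ell$ with conditional probability at least $1-2e^{-c\ell^2}$. Condition further on everything about $\Gamma t$ except the signs of its coordinates in $I$. Then $\|\Gamma t\|_E$ is a convex $A$-Lipschitz function of independent signs, with mean at least $\phi(I)/2$. By (F2),
$$\mathbb P\big(\|\Gamma t\|_E<2c_2\ell\ \big|\ \Gamma_1\big)\le4e^{-c_3\ell^2}. \tag{3.8}$$

Consider the norm $\|t\|'=\max\big(|t|,\ \|\Gamma_1t\|_E/(2M\ell)\big)$ and the set $T_1=\{t\in S^{n-1}:\|t\|'\le1\}$. By a volume estimate, $T_1$ has a $c_2/(3M)$-net for this norm with at most $C^n$ points. If $n\le c\ell^2$, then (3.8) gives $\|\Gamma t\|_E\ge2c_2\ell$ on this net, with probability at least $1-4e^{-c_3\ell^2/2}$.

When $\|\Gamma_0\|\le M\ell$, we have $\|\Gamma t\|_E\le3M\ell\|t\|'$ for all $t$. Hence $\|\Gamma t\|_E\ge c_2\ell$ on $T_1$. On $S^{n-1}\setminus T_1$ we have $\|\Gamma t\|_E\ge2M\ell-M\ell$. This proves (b).

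For the last assertion we use a coupon collector example. With probability $n^{1-q/2}$, let $X$ be uniform on $\{\pm\sqrt n\,e_j\}$, and otherwise let it be uniform on $\{-1,1\}^n$. This vector is symmetric and isotropic, $|X|=\sqrt n$, and $\mathbb E|\langle X,t\rangle|^q\le1+q^{q/2}$ for unit $t$.

Fix any $A\ge1$, and take $E=\ell_q^k$ with $k=\lceil An^{q/2}\rceil$. Then $\Delta=\sqrt n$, and $\ell$ is of order $A^{1/q}\sqrt n$. Let $M_j$ be the number of rows equal to $\pm\sqrt n\,e_j$. These variables are negatively associated, and each tends in law to a Poisson variable of mean $A$. So $\max_jM_j\to\infty$ in probability as $n\to\infty$. Since $\|\Gamma e_j\|_q\ge\sqrt n\,M_j^{1/q}$, we get $\|\Gamma\|/(\ell+\Delta)\to\infty$ in probability. ∎

*Proof of Corollary 1.5.* By Khintchine's inequality, the rows satisfy (1.1) with $p=q+1$. We claim that
$$\mathbb P(|X|>u)\le Cnu^{-(q+2)}\qquad\text{for }u\ge2\sqrt n. \tag{3.9}$$
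Put $v=u^2$, $s=1+q/2$ and $Y=\xi^21_{\{\xi^2\le v\}}$. Then $\mathbb EY\le1$, $\mathbb EY^2\le Cv^{1/2}$ and $\mathbb EY^{4s}\le Cv^{3s}$. Rosenthal's inequality with exponent $4s$ gives
$$\mathbb P(|X|^2>v)\le Anv^{-s}+Cv^{-4s}\big((nv^{1/2})^{2s}+nv^{3s}\big)\le Cnv^{-s},$$
which is (3.9). By Khintchine's inequality and Lemma 2.1,
$$\mathbb E\Delta\le2\sqrt n+\sqrt2\,\mathbb E\Big\|\sum_i\varepsilon_i(|X_i|-2\sqrt n)_+e_i\Big\|_E\le2\sqrt n+C\ell\int_{2\sqrt n}^\infty(nu^{-q-2})^{1/q}du .$$
The integral is bounded independently of $n$, so Theorem 1.4(a) applies.

Conversely, take $n=\lceil k^{2/q}\rceil$. The norm of $\Gamma$ dominates its largest entry. So for some $M$ independent of $k$, that entry is at most $Mk^{1/q}$ with probability at least $1/2$. Hence $\mathbb P(|\xi|>Mk^{1/q})\le1/(nk)\le(k^{1/q})^{-(q+2)}$ for all $k$. ∎

We close with two examples in which $F$ is not Euclidean.

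First, let $T$ be the set of $s$-sparse unit vectors, and assume (1.1) together with $\|X\|_\infty\le M$. Take $\lambda=2\log(en/s)$ and $\|x\|_F=s^{1/2-1/\lambda}\|x\|_\lambda$. Then $T\subset B_{F^*}$ and $N(X)\le CM\sqrt{s\log(en/s)}$. By Theorem 1.2, with probability at least $1-C/\ell$, the operator $\Gamma$ is a restricted isomorphism into $E$ as soon as $M^2s\log(en/s)\le c\ell^2$.

Second, let $f_1,\dots,f_n$ be real orthonormal functions on a probability space, bounded by 1, and let $F$ be their span in $L_p$, $p>2$. Let $X$ be uniform on $\{\pm f_j\}$. The Hausdorff–Young inequality gives $\sigma\le n^{-1/p}$. For $E=\ell_2^k$ and $k=\lfloor n^{2/p}\rfloor$, Theorem 1.3 reads
$$\mathbb E\sup_{|y|=1}\Big\|\sum_{i=1}^ky_iX_i\Big\|_{L_p}\le C(p).$$
A fixed proportion of the chosen functions are typically distinct, and we recover Bourgain's theorem [B].
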